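\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Episodic Temporal Difference Learning is a Gradient Descent up to a
Sharp Logarithm for Reversible Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ollivier proved that approximate temporal difference learning (TD) is a
gradient descent of a Dirichlet norm, when the policy is reversible and
states follow its stationary distribution. The natural examples are
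navigation problems. But navigation is usually trained in \emph{episodes},
and resetting the agent destroys reversibility.

We determine how much of the theorem survives. A single number $C$, equal
to $1$ for a gradient descent, gives the worst-case approximation factor of
linear TD in Dirichlet norm ($C$), its slowdown ($C^2$), and the amount of
nonlinearity that TD tolerates ($1/C$). For a general policy on $n$ states,
$C$ can be of order $n$.

For reversible policies we prove $C\le\frac1{2\pi}\ln T+O(1)$, where $T$ is
a ratio of effective resistances. This holds for every starting
distribution, terminal set and decay factor, including $\gamma=1$.

The logarithm cannot be removed, and its constant is exact. It already
appears for the random walk on a segment. Over simple random walks on graphs
with $n$ vertices, the worst value of $C$ is $\frac3{2\pi}\ln n+O(1)$.
Moreover, no algorithm that sees independent transitions through the
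features has a better worst-case approximation factor than
$\frac1{2\pi}\ln T-O(1)$.
\end{abstract}

Temporal difference learning with function approximation does not, in
general, follow the gradient of any error. Reversible policies are an
exception: for them, \cite{Oll18} shows that the expected TD step is a
gradient step for a mixture of the Dirichlet and $L^2$ errors on the value
function. In particular, linear TD then finds the best approximation in this
norm. The intended application is navigation in an unoriented graph, and the
result has been used to explain the behavior of TD in such tasks
\cite{PVM18}.

Besides reversibility, the theorem needs the states to be drawn from the
stationary distribution. A navigating agent is seldom trained in this way.
It starts somewhere, walks until it reaches a goal or is interrupted, and is
put back at the start. This last move cannot be undone. Even when the policy
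is the simple random walk, the resulting flow from start to goal rules out
detailed balance.

Here we ask how far the theorem extends to episodes. We measure the distance
from TD to a gradient descent by a \emph{distortion} $C\ge1$, whose meaning
for learning is given in Proposition~\ref{prop:meaning}. We prove that
resets cost at most a logarithm (Theorem~\ref{thm:upper}), and construct
examples where they cost exactly that, up to an additive constant
(Theorem~\ref{thm:lower}). Replacing TD with another method based on single
transitions does not help (Theorem~\ref{thm:any}).

Earlier extensions of \cite{Oll18} go in other directions. Without
reversibility, the symmetric part of the TD operator still defines the
Dirichlet norm \cite{LO21}, and can be bounded below using a spectral gap
\cite{Lam26}. Convergence of nonlinear TD is obtained in \cite{BB20} under
an assumption on the size of the antisymmetric part. Off-policy TD for
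reversible chains is shown to converge in \cite{OGB25} when the decay factor
$\gamma$ is small enough. Optimal approximation factors in $L^2$ and
$L^\infty$ are studied in \cite{MPW20,AJS23}. For our problem, the classical
contraction argument \cite{TVR97} gives $C\le(1-\gamma)^{-1/2}$, and nothing
for $\gamma=1$.

The closest result we know comes from statistical physics. Using the
isoperimetric inequality, \cite{OIK23} bounds the asymmetry of a stationary
chain by $\frac1{2\pi}$ times its largest cycle affinity (the log-ratio of
the probabilities of a cycle and of its reverse). Our constant $\frac1{2\pi}$
and our circular test functions have the same origin. However, a one-way
reset has infinite affinity. Even after discarding the one-way transitions,
the affinity of a path can be of order $n$ for a simple random walk on $n$
vertices. Our main task is to show that such paths do no harm.

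All results on TD below concern its expected update, as in \cite{Oll18}.

\section{Notation and Background on Episodic TD}
\label{sec:notation}

\paragraph{Episodes.}
Fix a policy in a finite Markov decision process, and let $P$ be its
transition matrix on states. We call the policy \emph{reversible} if $P$ is
irreducible and its stationary distribution $\mu$ satisfies
$\mu(s)P(s,s')=\mu(s')P(s',s)$.

Let $Z$ be a set of terminal states, possibly empty, and let $S$ be its
complement. An episode starts from a distribution $\nu$ on $S$, and ends on
entering $Z$. After each transition it may also be interrupted, with
probability $1-\eta$. We assume
\[
0<\gamma\le\eta\le1,\qquad\text{and}\qquad Z\neq\emptyset\ \text{ or }\ \eta<1 .
\]
Thus $\eta=1$ means running each episode to its end, while $\eta=\gamma$
means sampling from the discounted occupation measure.

Let $P_S$ be the restriction of $P$ to $S\times S$, and set
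\begin{equation}
Q:=\gamma P_S,\qquad \ell:=1-Q1,\qquad d:=\nu(\Id-\eta P_S)^{-1}.
\end{equation}
The matrix $Q$ describes a chain that is killed at $s$ with probability
$\ell(s)$. The number $d(s)$ is the expected number of updates made at $s$
during an episode. We assume $d>0$ on $S$, since states that are never
visited can be declared terminal. As $\gamma\le\eta$, we have $dQ\le d$.

Functions on $S$ are extended by $0$ on $Z$. The value function solves
$V=R+QV$, with $R(s)$ the expected reward of a transition out of $s$. Every
function on $S$ is the value function for some choice of rewards.

\paragraph{The TD step and the episodic Dirichlet norm.}
Let $(V_\theta)$ be a smooth family of functions on $S$. A transition
$s\to s'$ with reward $r$ produces the TD step
$(r+\gamma V_\theta(s')-V_\theta(s))\,\partial_\theta V_\theta(s)$. For fixed
$\theta$, the Bellman equation shows that the expected sum of these steps
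over an episode is
\begin{equation}
\overline{\Delta\theta}=-A(\partial_\theta V_\theta,V_\theta-V),
\qquad A(f,h):=\sum_{s\in S}d(s)f(s)\,(h-Qh)(s).
\end{equation}
Define $\norm f^2:=A(f,f)$. Expanding the squares gives
\begin{equation}
\label{eq:norm}
\norm f^2=\frac12\sum_{s,s'}d(s)Q(s,s')(f(s')-f(s))^2
+\frac12\sum_s\bigl(d(s)\ell(s)+(d-dQ)(s)\bigr)f(s)^2 .
\end{equation}
This is a Euclidean norm, because the chain $Q$ is eventually killed from
any state. We write $\langle\cdot,\cdot\rangle$ for its inner product. For
$\eta=1$ it reads
\[
\norm f^2=\frac\gamma2\,\E\Bigl[f(s_0)^2+\sum_j(f(s_{j+1})-f(s_j))^2\Bigr]
+(1-\gamma)\,\E\sum_jf(s_j)^2 ,
\]
with sums along an episode. This is the mixed norm of \cite{Oll18}, the
reset being counted as a transition. For $Z=\emptyset$ and $\nu=\mu$,
\eqref{eq:norm} is a constant multiple of the norm used there.

\paragraph{The distortion.}
Let $\omega(f,h):=\frac12(A(f,h)-A(h,f))$. Then
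\begin{equation}
\overline{\Delta\theta}=-\tfrac12\,\partial_\theta\norm{V_\theta-V}^2
-\omega(\partial_\theta V_\theta,V_\theta-V).
\end{equation}
The second term is what separates TD from a gradient descent. We set
\begin{equation}
\kappa:=\max_{\norm f=\norm h=1}\omega(f,h),\qquad C:=\sqrt{1+\kappa^2},
\end{equation}
and call $C$ the \emph{distortion}. Note that $\kappa\le C\le\kappa+1$.

Write $\omega(f,h)=\langle f,\Omega h\rangle$. The operator $\Omega$ is
skew-adjoint with norm $\kappa$, so $\Id+\Omega$ has norm $C$. Hence $C$ is
the best constant in
\begin{equation}
\label{eq:sector}
|A(f,h)|\le C\norm f\norm h ,
\end{equation}
which is the \emph{sector condition} for Dirichlet forms \cite{MR92}.

The next proposition shows that $C$ is exactly the price paid by TD in three
respects. It does not use reversibility, and its ingredients are classical:
C\'ea's lemma \cite{Cea64}, the tangential cone condition of \cite{HNS95},
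and the spiral of \cite{TVR97}.

\begin{prop}
\label{prop:meaning}
\begin{enumerate}
\item For a linear family with independent features, the fixed point
$\theta_{\mathrm{TD}}$ of TD satisfies
$\norm{V_{\theta_{\mathrm{TD}}}-V}\le C\min_\theta\norm{V_\theta-V}$.
\item If the Gram matrix of the features for $\langle\cdot,\cdot\rangle$ has
extreme eigenvalues $\lambda_-\le\lambda_+$, the update
$\theta\gets\theta+\alpha\overline{\Delta\theta}$ with
$\alpha=1/(C^2\lambda_+)$ multiplies $|\theta-\theta_{\mathrm{TD}}|^2$ by at
most $1-\lambda_-/(C^2\lambda_+)$.
\item Suppose a nonlinear family satisfies $V_{\theta^*}=V$ and
\begin{equation}
\label{eq:cone}
\norm{V_\theta-V-(\theta-\theta^*)\cdot\partial_\theta V_\theta}
\le\rho\,\norm{V_\theta-V}\qquad\text{for all }\theta .
\end{equation}
If $\rho<1/C$, then $V_\theta\to V$ along every solution of
$\dot\theta=\overline{\Delta\theta}$.
\end{enumerate}
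Whenever $\kappa>0$, each statement is sharp for suitable rewards and
families. In the first, equality can hold. In the second, it can happen that
no $\alpha$ does better. In the third, TD can diverge for every $\rho>1/C$.
\end{prop}

\begin{proof}
The error $e=V_{\theta_{\mathrm{TD}}}-V$ satisfies $A(f,e)=0$ for all $f$ in
the family. So $\norm e^2=A(V_\theta-V,e)\le C\norm{V_\theta-V}\norm e$ for
every $\theta$.

Next let $x=\theta-\theta_{\mathrm{TD}}$. We have
$x\cdot\overline{\Delta\theta}=-\norm{V_x}^2$, and
$|\overline{\Delta\theta}|^2\le C^2\lambda_+\norm{V_x}^2$ by
\eqref{eq:sector}. Thus
$|x+\alpha\overline{\Delta\theta}|^2\le|x|^2-\alpha\norm{V_x}^2
\le(1-\alpha\lambda_-)|x|^2$.

Under \eqref{eq:cone}, the time derivative of $\frac12|\theta-\theta^*|^2$
is at most $-(1-\rho C)\norm{V_\theta-V}^2$. So $\theta$ stays bounded, and
$\norm{V_\theta-V}^2$ is integrable with bounded derivative. It therefore
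tends to $0$.

For sharpness, take orthonormal $f,h$ with $\omega(f,h)=\kappa$, and
identify $xf+yh$ with the complex number $x+\ii y$. Then
$A(z,w)=\re(\bar zw)+\kappa\im(\bar zw)$. The number
$m_0=\kappa(\kappa+\ii)/C^2$ satisfies $A(m_0,1)=0$ and $|1-m_0|=1/C$.

With $V=f$ and $V_\theta=\theta m_0$, the TD fixed point $\theta=0$ has
error $1$, while $\theta=1$ has error $1/C$. With the two features $f,h$, we
have $\lambda_\pm=1$, and a step multiplies $|x|^2$ by
$(1-\alpha)^2+\alpha^2\kappa^2\ge1-1/C^2$.

Finally let $m_1=m_0+\ii(\rho-1/C)$, so that $|1-m_1|\le\rho$ and
$A(m_1,1)<0$. Choose a smooth function $m$ with values in the segment
$[1,m_1]$, equal to $1$ on $(-\infty,1]$ and to $m_1$ on $[2,\infty)$. Take
$V=0$, $\theta^*=0$ and
\[
V_\theta=\theta\exp\int_1^\theta\frac{m(x)-1}x\,\mathrm dx .
\]
Then $\theta\,\partial_\theta V_\theta=m(\theta)V_\theta$, which gives
\eqref{eq:cone}. For $\theta\ge2$ we have
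$\dot\theta=-A(m_1,1)\norm{V_\theta}^2/\theta>0$. So $\theta$ tends to
infinity, and so does $\norm{V_\theta}$, which is proportional to
$\theta^{\re m_1}$.
\end{proof}

\paragraph{The resistance ratio.}
Now let the policy be reversible. Let $N:=(\Id-Q)^{-1}$ be the Green
function of the killed chain, and define
\begin{equation}
\label{eq:T}
T:=\Bigl(\max_{s\in S}\frac{N(s,s)}{\mu(s)}\Bigr)\sum_{s\in S}\mu(s)\ell(s).
\end{equation}
This number depends neither on $\nu$ nor on $\eta$.

To interpret it, join $s$ to $s'$ by the symmetric conductance
$c(s,s'):=\mu(s)Q(s,s')$, and join $s$ to the ground by the conductance
$\mu(s)\ell(s)$. Then $N(s,s)/\mu(s)$ is the effective resistance from $s$
to the ground \cite[Ch.~9]{LPW09}. So $T$ is the largest resistance from one
state to the ground, divided by the resistance obtained when all of $S$ is
short-circuited.

\section{Episodic TD for Reversible Policies}
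\label{sec:upper}

For a reversible policy, the effect of the episodes is summarized by the
density $g:=d/\mu$. The inequality $dQ\le d$ becomes $Qg\le g$, and
\begin{equation}
\label{eq:omega}
\omega(f,h)=\frac14\sum_{s,s'}c(s,s')\,(g(s')-g(s))\,
\bigl(f(s)h(s')-h(s)f(s')\bigr).
\end{equation}
Under stationary sampling $g$ is constant, so $C=1$: this is the theorem of
\cite{Oll18}.

In episodes, $g$ can be very far from constant. For instance, it decays
exponentially along a corridor lined with terminal states. We show that the
distortion nevertheless stays logarithmic.

\begin{thm}
\label{thm:upper}
There is an absolute constant $C_0$ such that, for every reversible policy,
and all $Z,\nu,\gamma,\eta$ as in Section~\ref{sec:notation},
\begin{equation}
C\le\frac1{2\pi}\ln T+C_0 .
\end{equation}
\end{thm}

The proof follows the method of positive supersolutions for Hardy
inequalities \cite{DFP14,KPP18}. If $\ln g$ stayed in an interval of length
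$L$, one would use the test function $\sqrt g\cos(k\ln g)$, suitably
centered, with $k\approx\pi/L$. This would give $\kappa\lesssim L/2\pi$. (A
similar logarithm governs finite sections of Hardy's inequality
\cite{Wil70}.) Since the range of $\ln g$ is too large, we instead compare
$g(s)$ with the value of $g$ \emph{at the place where the chain started from
$s$ is killed}. By reversibility, this relative density has a small range.

\begin{lem}
\label{lem:q}
The function $q:=N(\ell/g)$ satisfies $Qq\le q$ and $\frac14\le gq\le T$.
\end{lem}

\begin{proof}
First, $q-Qq=\ell/g\ge0$. Next, $q(s)$ is the expectation of $1/g(s_*)$,
where $s_*$ is the last state of the chain $Q$ started at $s$.

Along this chain, $g$ (set to $0$ after killing) is a nonnegative
supermartingale. So with probability at least $\frac12$ it stays below
$2g(s)$. This gives $g(s)q(s)\ge\frac14$.

Let $H(x,s)$ be the probability that the chain started at $x$ visits $s$.
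The supermartingale property gives $H(x,s)g(s)\le g(x)$. By reversibility,
$\mu(s)N(s,x)=\mu(x)N(x,s)=\mu(x)H(x,s)N(s,s)$. Therefore
\[
g(s)q(s)=\frac{N(s,s)}{\mu(s)}\sum_x\mu(x)\ell(x)\,\frac{H(x,s)g(s)}{g(x)}
\le T.\qedhere
\]
\end{proof}

Using $\ln(gq)$ in place of $\ln g$ creates error terms wherever $q$ varies.
These will be paid for by the inequality $Qq\le q$. The next lemma does the
accounting on a single edge; $u$ and $y$ stand for the increments of $\ln g$
and $\ln q$.

\begin{lem}
\label{lem:edge}
There is an absolute constant $\eps\in(0,\frac1{10}]$ with the following
property. Let $0<k\le\eps$, and let $p,p'$ be such that $|kp|$ and $|kp'|$
are at most $\frac\pi2-\arctan\frac k\eps$. Set
\[
\tau=k\tan kp,\quad\tau'=k\tan kp',\quad\beta=k^2+\tau^2,\quad
\beta'=k^2+\tau'^2 .
\]
Then for all real $u,y$ with $u+y=p'-p$, and with $t=\tanh(u/2)$,
\begin{multline}
\label{eq:edge}
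\bigl[1-2\tau t+\beta(1-t)(e^y-1)\bigr]\,
\bigl[1+2\tau't+\beta'(1+t)(e^{-y}-1)\bigr]\\\ge1+4k^2t^2 .
\end{multline}
\end{lem}

\begin{proof}
Exchanging $p,p'$ and changing the signs of $u,y$ exchanges the two
brackets. So we assume $u\ge0$. The hypothesis says that
$|\tau|,|\tau'|\le\eps$, hence $\beta,\beta'\le2\eps^2$. Put
\[
\delta=p'-p,\quad\sigma=\frac{\sin k\delta}k,\quad\chi=\cos k\delta,\quad
b=\sqrt{\beta\beta'},\quad
\lambda=\sqrt{\frac\beta{\beta'}}=\frac{\cos kp'}{\cos kp}.
\]
The addition formulas give
\begin{equation}
\label{eq:trig}
\tau'-\tau=b\sigma,\quad k^2+\tau\tau'=b\chi,\quad
\lambda=\chi-\tau\sigma,\quad\lambda^{-1}=\chi+\tau'\sigma .
\end{equation}
Also $|\ln\lambda|\le\eps|\delta|$, since the derivative of $\ln\cos kp$ is
$-k\tan kp$.

Let $D$ be the difference between the two sides of \eqref{eq:edge}, divided
by $b$. Using \eqref{eq:trig} and $(e^y-1)(e^{-y}-1)=-(e^y-1)-(e^{-y}-1)$,
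we find
\begin{equation}
\label{eq:D}
D=2t\sigma-4t^2\chi+a_+(e^y-1)+a_-(e^{-y}-1),
\end{equation}
where
\begin{align*}
a_+&=\lambda\,(1-t)\,\bigl[1+2\tau't-\beta'(1+t)\bigr],\\
a_-&=\lambda^{-1}(1+t)\,\bigl[1-2\tau t-\beta(1-t)\bigr].
\end{align*}
The last two brackets lie in $[\frac12,\frac32]$, and
$\lambda^{\pm1}\le1+\eps|\sigma|$ by \eqref{eq:trig}. Hence
\begin{equation}
\label{eq:crude}
D\ge2t\sigma-7-3\eps|\sigma|+a_+e^y+a_-e^{-y}.
\end{equation}
We prove $D\ge0$ in three cases. Below, $M\ge10$ is an absolute constant,
fixed in the second case.

\emph{Case 1: $u\ge2$ and $\delta\ge10$.} Then $t\ge\frac34$, and $k\delta$
lies between $10k\le1$ and $\pi-2\arctan(k/\eps)$. At these two points the
sine is at least $8k$ and $k/\eps$, respectively. By concavity,
$\sigma\ge8$. So \eqref{eq:crude} gives
$D\ge(\frac32-\frac3{10})\,8-7>0$.

\emph{Case 2: Case 1 fails and $|y|\ge M$.} If $u<2$, then
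$|\delta|\le|y|+2$ and $1-t\ge\frac15$. If $u\ge2$, then $y\le\delta<10$, so
$y\le-M$ and $|\delta|\le|y|$. Either way, the coefficient of $e^{|y|}$ in
\eqref{eq:crude} is at least $\frac1{10}e^{-\eps|\delta|}$. As
$|\sigma|\le|\delta|$,
\[
D\ge\tfrac1{10}\,e^{|y|-(|y|+2)/10}-7-3(|y|+2).
\]
We fix $M$ so that this is positive for $|y|\ge M$.

\emph{Case 3: Case 1 fails and $|y|<M$.} Then $0\le u\le M+10$. In this
bounded region all implied constants are absolute, uniformly in
$\eps\le\frac1{10}$. We have $\delta=2t+y+O(t^3)$,
$\sigma=\delta+O(\eps^2|\delta|^3)$ and $\chi=1+O(\eps^2\delta^2)$. Thus
\begin{equation}
\label{eq:e1}
2t\sigma-4t^2\chi=2t(u-2t)+2ty+O\bigl(\eps^2(t^4+y^2)\bigr).
\end{equation}
In $a_+-a_-$, the terms containing $\beta$ and $\beta'$ cancel, because
$\lambda\beta'=\beta/\lambda$. By \eqref{eq:trig}, what remains is
\[
a_+-a_-=-t(\lambda+\lambda^{-1})+(\tau+\tau')(2t\chi-\sigma)
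-2t^2(\lambda\tau'-\tau/\lambda).
\]
Here $\lambda+\lambda^{-1}=2+O(\eps^2\delta^2)$ and
$2t\chi-\sigma=O(|y|+t^3)$. So $a_+-a_-=-2t+O(\eps(|y|+t^2))$, and
\begin{equation}
\label{eq:e2}
(a_+-a_-)\,y=-2ty+O\bigl(\eps(t^4+y^2)\bigr).
\end{equation}
Finally, $a_\pm$ are bounded below by a positive absolute constant, so
\begin{equation}
\label{eq:e3}
a_+(e^y-1-y)+a_-(e^{-y}-1+y)\ge c_0y^2
\end{equation}
for an absolute $c_0>0$. The left-hand sides of
\eqref{eq:e1}--\eqref{eq:e3} add up to $D$. Since $u-2t\ge\frac23t^3$,
\[
D\ge\tfrac43t^4+c_0y^2-O\bigl(\eps(t^4+y^2)\bigr),
\]
which is nonnegative once $\eps$ is a small enough absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\ln(4T)$ and $p=\ln(gq)-\frac12\ln(T/4)$. By Lemma~\ref{lem:q},
$|p|\le L/2$ on $S$. With $\eps$ from Lemma~\ref{lem:edge}, take
\[
k:=\frac\pi{L+4/\eps}.
\]
Then $k\le\eps$ and
$|kp|\le\frac\pi2-\frac{2k}\eps\le\frac\pi2-\arctan\frac k\eps$. Define the
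functions $\tau=k\tan kp$ and $\beta=k^2+\tau^2$ on $S$.

For a pair $(s,s')$, unprimed letters denote values at $s$ and primed
letters values at $s'$. Set
\[
B(s,s'):=\bigl(\tfrac12-\tau\bigr)\,g'+\bigl(\tfrac12+\tau-\beta\bigr)\,g
+\beta\,\frac{g\,q'}q .
\]
The three coefficients are positive and sum to $1$. So $B>0$, and the
inequalities $Qg\le g$, $Q1\le1$ and $Qq\le q$ give
\begin{equation}
\label{eq:row}
\sum_{s'}c(s,s')B(s,s')\le\mu(s)g(s).
\end{equation}

Let $u=\ln(g'/g)$, $y=\ln(q'/q)$ and $t=\tanh(u/2)=\frac{g'-g}{g'+g}$. Then
$u+y=p'-p$. Moreover $B(s,s')$ and $B(s',s)$ are the two brackets of
\eqref{eq:edge}, each multiplied by $\frac{g+g'}2$. Therefore
\begin{equation}
\label{eq:prod}
\sqrt{B(s,s')B(s',s)}\ge\frac{g+g'}2\sqrt{1+4k^2t^2}.
\end{equation}

Now take real functions $f,h$ and let $z=f+\ii h$. By the definition of $A$
and by \eqref{eq:omega},
\begin{multline*}
\norm f^2+\norm h^2-4k\,\omega(f,h)\\
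=\sum_s\mu g|z|^2-\sum_{s,s'}c(s,s')\,\frac{g+g'}2\,
\bigl[\re(\bar zz')+2kt\im(\bar zz')\bigr].
\end{multline*}
The bracket is at most $\sqrt{1+4k^2t^2}\,|z||z'|$. By \eqref{eq:prod}, the
symmetry of $c$, and \eqref{eq:row}, the double sum is at most
\[
\sum_{s,s'}c(s,s')\,\frac{B(s,s')|z|^2+B(s',s)|z'|^2}2\le\sum_s\mu g|z|^2 .
\]
So $4k\,\omega(f,h)\le\norm f^2+\norm h^2$. This means that
\[
\kappa\le\frac1{2k}=\frac{\ln(4T)+4/\eps}{2\pi},
\]
and we conclude with $C\le\kappa+1$.
\end{proof}

The ratio $T$ is easy to bound uniformly in $\gamma$.

\begin{cor}
\label{cor:graphs}
For a reversible policy with restarts and no terminal states,
\[
C\le\frac1{2\pi}\ln\frac1{\min\mu}+C_0 .
\]
For the simple random walk on a connected graph with $n$ vertices, with or
without terminal states,
\[
C\le\frac3{2\pi}\ln n+C_0 .
\]
\end{cor}

\begin{proof}
If $Z=\emptyset$, then $\ell=1-\gamma$ and $N(s,s)\le1/(1-\gamma)$. So
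$T\le1/\min\mu$, which is at most $n^2$ for a simple random walk.

If $Z\neq\emptyset$, the sum in \eqref{eq:T} is at most $1$, and $N(s,s)$ is
largest for $\gamma=1$. For a simple random walk with $\gamma=1$, each edge
has conductance at least $n^{-2}$, and each state is fewer than $n$ edges
away from $Z$. So $N(s,s)/\mu(s)\le n^3$.
\end{proof}

Neither bound involves the horizon or the mixing time.

\section{The Logarithm Cannot Be Removed}
\label{sec:lower}

Our examples are undiscounted walks from one end of a segment to the other.
We first treat these in general.

Given $0=g_0<g_1<\dots<g_n$, consider the random walk on $\{0,\dots,n\}$ in
which the edge $\{i-1,i\}$ has conductance $c_i=1/(g_i-g_{i-1})$. Loops of
any weight are allowed. Take $Z=\{0\}$ and $\gamma=\eta=1$, and start every
episode at $n$. Let $u_i=\ln(g_i/g_{i-1})$ for $2\le i\le n$.

\begin{lem}
\label{lem:segment}
For this walk, $T=g_n/g_1$ and
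$\displaystyle\kappa\ge\frac1{2\pi}\ln T-2-\sum_{i=2}^nu_i^3$.
\end{lem}

The idea is that the reset closes the segment into a cycle. A pair of
functions maps this cycle to a polygon in the plane, and $\omega$ is the
area of the polygon. As in \cite{OIK23}, we place its vertices on a circle.

\begin{proof}
The resistance from $i$ to $0$ is $g_i$, and the only edge to the ground has
conductance $1/g_1$. So $T=g_n/g_1$.

Let $W_i$ be the total weight at $i$. Then $d(i)=W_ig_i$, as this vector
satisfies $d-dQ=\nu$. The edge $\{i-1,i\}$ is thus crossed on average
$c_ig_i$ times downwards and $c_ig_{i-1}$ times upwards. These two numbers
have difference $1$ and sum $1/t_i$, where $t_1=1$ and $t_i=\tanh(u_i/2)$
for $2\le i\le n$. Put $t_{n+1}=1$ for the reset, and let all functions
vanish at $0$ and $n+1$. Then \eqref{eq:norm} and \eqref{eq:omega} become
\begin{equation}
\label{eq:cycle}
\norm f^2=\frac12\sum_{i=1}^{n+1}\frac{(f_i-f_{i-1})^2}{t_i},\qquad
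\omega(f,h)=\frac12\sum_{i=1}^{n+1}(f_{i-1}h_i-h_{i-1}f_i).
\end{equation}

Let $\Theta=t_1+\dots+t_{n+1}\ge2$, and choose
\[
f_j+\ii h_j=\exp\bigl(2\pi\ii\,(t_1+\dots+t_j)/\Theta\bigr)-1 .
\]
Chords are shorter than arcs, so $\norm f^2+\norm h^2\le2\pi^2/\Theta$. From
$\sin x\ge x-x^3/6$ and $t_i\le1$ we get
\[
2\omega(f,h)=\sum_i\sin\frac{2\pi t_i}\Theta\ge2\pi-\frac{4\pi^3}{3\Theta^2}.
\]
Since $2\omega(f,h)\le\kappa(\norm f^2+\norm h^2)$, it follows that
\begin{equation}
\label{eq:Theta}
\kappa\ge\frac\Theta\pi-\frac{2\pi}{3\Theta}\ge\frac\Theta\pi-2 .
\end{equation}
It remains to use $\tanh(u/2)\ge u/2-u^3/24$ and $\sum u_i=\ln T$.
\end{proof}

Formulas \eqref{eq:cycle} and \eqref{eq:Theta} also hold for the
non-reversible policy that walks straight from $n$ to $0$, with all $t_i=1$.
In that case $C\ge(n+1)/\pi-2$. So without reversibility the distortion can
be linear in the number of states.

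We can now match both Theorem~\ref{thm:upper} and the bound for graphs in
Corollary~\ref{cor:graphs}.

\begin{thm}
\label{thm:lower}
Take $\gamma=\eta=1$.
\begin{enumerate}
\item For the simple random walk on $\{0,\dots,n\}$, started at $n$ and
stopped at $0$, we have $T=n$ and $C=\frac1{2\pi}\ln n+O(1)$.
\item For every $n\ge12$ there is a connected graph with $n$ vertices, a
starting vertex and a terminal set, for which the simple random walk has
$C=\frac3{2\pi}\ln n+O(1)$.
\end{enumerate}
\end{thm}

The first example is the folded version of the random walk on which TD was
first tested \cite{Sut88}. By Proposition~\ref{prop:meaning}, the Dirichlet
approximation factor of TD is unbounded even there. Likewise, for any fixed
$\rho\in(0,1)$ and $n$ large, some family satisfying \eqref{eq:cone} makes
TD diverge on this walk. Gradient descent of $\norm{V_\theta-V}^2$ converges
for every such family.

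The second example is a corridor that widens gradually into a large terminal
set.

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and
Corollary~\ref{cor:graphs}. For the first lower bound, apply
Lemma~\ref{lem:segment} with $g_i=i$, for which $u_i\le1/(i-1)$.

For the second, let $m=\lfloor n/3\rfloor\ge4$. Take layers numbered
$0,\dots,m$, where layer $i$ has $w_i=\lceil m/(i+1)^2\rceil$ vertices. Join
consecutive layers by complete bipartite graphs. This uses at most
$\frac{\pi^2}6m+m+1\le3m$ vertices. Layer $0$ is terminal, and we attach
further terminal vertices to it so as to have $n$ vertices in all. Episodes
start at the only vertex of layer $m$.

The layer index is itself a walk on a segment, with conductances
$w_{i-1}w_i$. On functions of the layer index, the form $A$ of the graph is
that of this walk. So it suffices to bound $\kappa$ for the segment.

The resistances $g_i-g_{i-1}=1/(w_{i-1}w_i)$ are nondecreasing in $i$. As
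$w_i$ is within a factor $2$ of $\max(1,m/(i+1)^2)$, the resistances of
indices $\lfloor i/2\rfloor,\dots,i$ are within an absolute factor of one
another, for every $i\ge2$. Hence
\[
u_i\le\frac{g_i-g_{i-1}}{g_{i-1}}=O(1/i),\qquad\text{so that}\qquad
\sum_i u_i^3=O(1).
\]
Moreover $g_1\le4/m^2$. All resistances with $i\ge\sqrt m$ equal $1$, so
$g_m\ge m/2$. Thus $g_m/g_1\ge m^3/8$, and Lemma~\ref{lem:segment} gives the
claim.
\end{proof}

One might hope to get rid of the logarithm by changing the algorithm.
Consider any method that works on transitions drawn independently from the
episodes, as from a large replay buffer, and that sees states through a
feature map $\phi$. Its data are independent copies of
$(\phi(s),r,\phi(s'))$, with $s$ drawn proportionally to $d$ and
$s'\sim P(s,\cdot)$. This is the aliased observation model of \cite{AJS23},
except that, as in \cite{Oll18}, the reward may depend on the transition.

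\begin{thm}
\label{thm:any}
For every even $n$, there is an episodic problem with a reversible policy
and $T=n^2$, a feature map $\phi$, and two reward functions with value
functions $V^+$ and $V^-$, such that:
\begin{enumerate}
\item both $V^+$ and $V^-$ are at distance $1$ from the functions of $\phi$;
\item the data have the same law for both rewards;
\item every estimator $\hat V$, for every sample size, satisfies
\[
\max_\pm\ \E\norm{\hat V-V^\pm}\ \ge\ C=\frac1{2\pi}\ln T+O(1).
\]
\end{enumerate}
\end{thm}

The estimator may know $P$ and the two candidate rewards, and may return any
function on $S$. By Proposition~\ref{prop:meaning}, the TD fixed point among
functions of $\phi$ attains this bound.

The proof uses a segment on which reflection preserves the norm but reverses
the flow. The feature map identifies each state with its mirror image.

\begin{proof}
Take $g_i=i/(n+1-i)$, and add loops so that $P(i,i)=\frac12$ for
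$1\le i\le n$. Then $T=n^2$ and $u_i\le\frac1{i-1}+\frac1{n+1-i}$. So
Lemma~\ref{lem:segment} and Theorem~\ref{thm:upper} give
$C=\frac1{2\pi}\ln T+O(1)$.

Let $\phi(i)=\min(i,n+1-i)$. Call a function even or odd according to its
behavior under $i\mapsto n+1-i$. The functions of $\phi$ are the even ones.

Since $g_{n+1-i}=1/g_i$, we have $t_{n+2-i}=t_i$. On average, state $i$ is
entered $d(i)/2$ times (counting the reset) and left $d(i)/2$ times. So
$d(i)=1/t_i+1/t_{i+1}$, and $d$ is even. By \eqref{eq:cycle}, the reflection
preserves $\norm\cdot$ and changes the sign of $\omega$. Thus even and odd
functions are orthogonal, and $\Omega$ exchanges the two subspaces.

The two blocks of $\Omega$ are adjoint up to sign, so they have the same
norm. Hence there is an odd $h$ with $\norm h=1$ and $\norm{\Omega h}=\kappa$.
Set
\[
V:=h-\Omega h,\qquad V^\pm:=\pm V .
\]
Then $\norm V=C$, and the distance from $V$ to the even functions is
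$\norm h=1$.

Let $R=V-QV$. For every even $f$,
\[
\sum_id(i)f(i)R(i)=A(f,V)=\langle f,h-\Omega^2h\rangle=0 .
\]
As $d$ is even, this forces $R$ to be odd. Give the reward $\pm2R(i)$ to the
loop at $i$, and reward $0$ to all other transitions. The value function is
then $V^\pm$. The loops at $i$ and $n+1-i$ have the same frequency, the same
features, and opposite rewards. So the law of the data does not depend on
the sign.

Consequently $\hat V$ has the same law in both problems, and
$\norm{\hat V-V}+\norm{\hat V+V}\ge2\norm V=2C$ gives the result.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{Mazes and grids.}
For a simple random walk with $\gamma=1$, the ratio $T$ is the number of
edges entering $Z$, times the largest resistance to $Z$ with unit resistors.
This is often far below $n^3$. On a grid with $n$ vertices and a single
goal, the standard resistance estimates give $T=O(\ln n)$ for a square and
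$T=O(1)$ for a cube. Wherever the episodes start, the distortion is then at
most $\frac1{2\pi}\ln\ln n+O(1)$ in the first case, and bounded in the
second.

\paragraph{Gibbs policies.}
To improve a policy while keeping it reversible, \cite{Oll18} suggests
Metropolis--Hastings walks that target a Gibbs distribution at low
temperature. Let $\Delta=\ln(\max\mu/\min\mu)$. On a graph with $n$
vertices, such a walk has $\mu(s)P(s,s')\ge e^{-\Delta}/n^2$ on every edge.
The proof of Corollary~\ref{cor:graphs} then gives
$C\le(\Delta+3\ln n)/2\pi+C_0$.

The term $\Delta/2\pi$ is needed. On a segment with
$\mu(i)\propto e^{-\Delta i/n}$ and $n\ge\Delta^2$, one has
$u_i=O(1/i+\Delta/n)$ and $\ln T\ge\Delta-O(1)$. So
Lemma~\ref{lem:segment} gives $C\ge\Delta/2\pi-O(1)$. In episodes, the
distortion of these policies can therefore grow linearly with the inverse
temperature.

\paragraph{Eligibility traces.}
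For $\eta=1$, the expected update of offline TD($\lambda$) is obtained by
replacing $Q$ with $(1-\lambda)\sum_{j\ge0}\lambda^jQ^{j+1}$. This kernel is
still reversible, and $1$, $g$ and $q$ are still supersolutions for it. The
proof of Theorem~\ref{thm:upper} uses nothing else, apart from the range of
$gq$. So the theorem holds for TD($\lambda$), in the corresponding norm, with
the same $T$ and $C_0$.

\paragraph{Limitations.}
We have not computed the additive constant $C_0$, and the value implicit in
Lemma~\ref{lem:edge} is presumably far from optimal. Sampling noise is not
treated. Theorem~\ref{thm:any} does not cover algorithms that use whole
episodes or state identities; we do not know the best Dirichlet
approximation factor attainable from whole episodes of features.

\paragraph{Conclusion.}
For reversible policies, the gradient interpretation of TD does not carry
over exactly to episodes, nor even up to a constant factor. It does carry
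over up to a factor $\frac1{2\pi}\ln T+O(1)$, whatever the starting
distribution, terminal states and decay factor, and this is best possible.

\end{document}
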